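# Optimal and Adaptive Confidence Tubes for Integral Curves over an Infinite Time Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the whole forward integral curve, $0\le t<\infty$, of a vector field observed with noise on a compact Riemannian manifold of dimension $d$. For a generic field, this curve can be estimated locally uniformly if and only if it converges to a sink. With $n$ passive observations of a field of smoothness $\nu>1$, the optimal error then has order $n^{-\nu/(2\nu+d)}$. With $N$ actively chosen measurements, the rate $N^{-1/2}$ known for finite horizons is unattainable. We prove that the local minimax radius is asymptotically
$$
\left(\frac{\Lambda\log N\,\log\log N}{\nu\lambda N}\right)^{1/2},
$$
where $\lambda$ is the slowest contraction rate at the sink and $\Lambda$ is the largest eigenvalue of an explicit covariance matrix. A single sequential design attains this constant for all $\nu>1$, with a confidence tube whose coverage is uniform on every smoothness class. At analytic fields its radius falls to $(\log N/N)^{1/2}$ times an arbitrarily slowly diverging factor, which is optimal. A passive pilot followed by one batch attains the constant when $\nu>1+d/2$ is known, but its tubes cannot adapt.

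**Keywords:** Active sampling; Adaptive confidence tube; Exact minimax constant; Infinite horizon; Integral curve.

## 1. Introduction

An integral curve is often of interest because of where it ends. Skin-friction lines on a curved body run into the nodes and foci at which the flow leaves the wall (Tobak and Peake, 1982), and gradient lines run into the modes that define clusters. Such a curve reaches its endpoint only as time tends to infinity. A confidence statement about the complete line must therefore hold on an unbounded time interval.

We use the regression model of Chang, Hu and Mostajeran (2026). A measurement at a point $X_i$ of a known manifold $\mathcal M$ returns
$$
Y_i=V(X_i)+\varepsilon_i\in T_{X_i}\mathcal M. \tag{1.1}
$$
On a fixed interval $[0,T]$, those authors estimate the curve at rate $n^{-2/(d+3)}$ from passive observations. They obtain the rate $N^{-1/2}$ by placing a second batch near a pilot curve, and give simultaneous tubes in both cases. Their assumptions keep the curve away from stationary points. Removing the horizon raises two questions.

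- **Q1:** Which curves can be estimated uniformly over all $t\ge0$, and how accurately can this be done from passive observations?
- **Q2:** When locations can be chosen, how narrow can a tube for the whole curve be, and must the smoothness of the field be known to construct it?

The finite-horizon theory begins with Koltchinskii, Sakhanenko and Cai (2007). Sakhanenko (2011) gives minimax rates, and Oh and Sakhanenko (2026) treat several curves jointly. Arias-Castro and Qiao (2026) construct finite-horizon bands for density gradient lines. Bounds that are uniform in time are available in two neighboring models. Arias-Castro, Mason and Pelletier (2016) bound the error of a gradient line up to its mode. Li and Giessing (2026) prove a root-$n$ central limit theorem on $[0,\infty)$ for empirical gradient flows, where each observation supplies a gradient at every point. Neither model involves a choice of measurement locations. We know of no minimax result for (1.1) on an infinite horizon.

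In ordinary regression, exact sup-norm constants go back to Korostelev (1993). Confidence statements with uniform coverage cannot adapt to unknown smoothness there (Low, 1997; Genovese and Wasserman, 2008), unless some functions are removed from the model (Hoffmann and Nickl, 2011).

For Q1, we show that a generic curve can be estimated for all time exactly when it converges to a sink. The passive rate is then the pointwise regression rate, so the finite-horizon advantage of the curve over the field disappears.

For Q2, we find the minimax radius with its exact constant. Since the flow contracts earlier errors, one might expect $N^{-1/2}$ to survive. However, the curve crosses a new shell around the sink in each unit of time, and on a shell of radius $b$ the field can be changed by $b^\nu$ independently of the other shells. These changes matter until $b^\nu\approx N^{-1/2}$, which happens at time $m\approx\log N/(2\nu\lambda)$. The budget must be spread over this period, and the largest error during it has order $(m\log m/N)^{1/2}$.

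We then show that the tube can adapt to $\nu$ with no loss in the constant and no fields removed from the model. Checking a fitted field on $m$ shells is cheaper than estimating it there, by a factor $\log m$, provided that only suspicious shells are measured again. This saving is the one found by Feige, Raghavan, Peleg and Upfal (1994) for computing the OR of noisy bits. We prove that it is unavailable with a passive pilot and one batch.

Section 2 sets out the model. Sections 3 and 4 answer Q1 and Q2, and Section 5 discusses limitations. Appendices A–C contain all proofs.

## 2. Model and geometry

Let $\mathcal M$ be a compact, connected, smooth Riemannian manifold without boundary, of dimension $d\ge2$. Its distance is $\rho$ and its exponential map is $\operatorname{Exp}$. We regard $\mathcal M$ as isometrically embedded in a Euclidean space with norm $|\cdot|$, and write $\Pi_y$ for the orthogonal projection onto $T_y\mathcal M$. For a fixed starting point $x_0$, the target $x=x_V$ and the loss are given by
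$$
\dot x(t)=V(x(t)),\quad x(0)=x_0,\qquad d_\infty(y,x)=\sup_{t\ge0}\rho(y(t),x(t)).
$$

A *sequential design* chooses $X_i$ as a measurable function of an independent random seed and $Y_1,\dots,Y_{i-1}$. The *passive design* draws independent locations, as part of the seed, from a fixed density bounded above and away from zero. A *two-stage design* consists of a passive pilot and one further batch, whose locations depend only on the pilot and the seed.

**Assumption 2.1.** Given the seed and the earlier responses, $\varepsilon_i$ is centered, has covariance $\Sigma(X_i)$, and satisfies $\mathbb E e^{\langle w,\varepsilon_i\rangle}\le e^{\sigma^2|w|^2/2}$ for all $w$. The map $\Sigma$ is Lipschitz and is positive definite on each tangent space.

This assumption holds throughout. Our procedures use neither $\sigma$ nor $\Sigma$. All lower bounds are stated for Gaussian errors and hold even when $\Sigma$ is known.

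A zero $x_*$ of $V$ is *hyperbolic* if $A=\nabla V(x_*)$ has no eigenvalue on the imaginary axis. It is a *sink* if all eigenvalues have negative real part. Let $\mathcal S$ be the set of $C^1$ fields whose curve converges to a sink. For $V\in\mathcal S$, with limit $x_*$, put
$$
\lambda=-\max\operatorname{Re}\operatorname{spec}(A),\qquad
\Gamma=\int_0^\infty e^{sA}\Sigma(x_*)e^{sA^*}\,ds,\qquad
\Lambda=\lambda_{\max}(\Gamma), \tag{2.1}
$$
and define the benchmark radius
$$
r_N(V,\nu)=\left(\frac{\Lambda\log N\,\log\log N}{\nu\lambda N}\right)^{1/2}. \tag{2.2}
$$

For example, on $S^2$ the field $V(y)=\lambda(e_3-y_3y)+\omega\,e_3\times y$ spirals into the north pole. With isotropic noise of variance $\sigma^2$, the radius is $(\sigma/\lambda)\{\log N\log\log N/(2\nu N)\}^{1/2}$.

For $\nu>1$, a *$\nu$-family* is a set of fields that is bounded in the Hölder space $C^\nu$ and whose $C^1$ closure lies in $\mathcal S$. The set $\mathcal S$ is open in $C^1$ by Lemma A.1. Hence the ball
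$$
\mathcal B_\nu(V_0,\eta)=\{V:\|V-V_0\|_{C^\nu}\le\eta\}
$$
is a $\nu$-family whenever $V_0\in\mathcal S\cap C^\nu$ and $\eta$ is small. The active lower bounds are local to such balls, under the following condition.

**Assumption 2.2.** The field $V_0$ belongs to $\mathcal S\cap C^\nu$, and its curve satisfies $t^{-1}\log\rho(x(t),x_*)\to-\lambda$.

Within the basin of $x_*$, the limit condition fails only for starting points on the strong stable manifold, which has positive codimension (Hartman, 1964).

*Notation.* We write $L=\log N$. A tube is a pair $(\widehat x,\widehat R)$, representing the balls of radius $\widehat R$ about $\widehat x(t)$. It is *honest* on a set $\mathcal V$ if
$$
\inf_{V\in\mathcal V}\mathbb P_V\{d_\infty(\widehat x,x_V)\le\widehat R\}\to1.
$$

## 3. Passive sampling for Q1

### 3.1 Curves that can be estimated

Generically, all zeros of a field are hyperbolic and $x_0$ is not one of them. For such fields, the restriction to $\mathcal S$ is necessary under every design.

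**Proposition 3.1.** *Let $\nu>1$. Suppose that $V_0\in C^\nu$ has only hyperbolic zeros, $V_0(x_0)\ne0$, and $V_0\notin\mathcal S$. There is $c>0$ such that, for every $\eta>0$, budget, sequential design and estimator,*
$$
\sup_{V\in\mathcal B_\nu(V_0,\eta)}\mathbb P_V\{d_\infty(\widehat x,x_V)\ge c\}\ge\tfrac12.
$$

### 3.2 Curve estimation

Put $h=n^{-1/(2\nu+d)}$ and take a maximal $h$-separated subset of $\mathcal M$. Choose a partition of unity subordinate to the balls of radius $2h$ about its points, with Lipschitz constants $O(1/h)$. In each ball, fit the responses by least squares with a polynomial of degree $\lceil\nu\rceil-1$ in normal coordinates, using zero if the fit is singular. Combine the fits by the partition of unity and project onto the tangent spaces. Call the resulting field $\widehat V$ and its curve $\widehat x$.

**Theorem 3.2.** *Uniformly over every $\nu$-family, $d_\infty(\widehat x,x)=O_{\mathbb P}(n^{-\nu/(2\nu+d)})$. Conversely, for every $V_0\in\mathcal S\cap C^\nu$ and $\eta>0$, there is $c>0$ such that, under passive sampling,*
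$$
\liminf_{n\to\infty}\ \inf_{\widetilde x}\sup_{V\in\mathcal B_\nu(V_0,\eta)}
\mathbb P_V\{d_\infty(\widetilde x,x_V)\ge cn^{-\nu/(2\nu+d)}\}>0.
$$

The passive lower bound comes from locating the sink. Active sampling has a different bottleneck: the alternatives in the next section all share the same sink and the same Jacobian there.

## 4. Active sampling for Q2

### 4.1 The design

The basic step is to follow the measured velocity. A *walk of rate $n$* up to an integer time $m$ is defined by
$$
z_0=x_0,\qquad z_{i+1}=\operatorname{Exp}_{z_i}(U_i/n),\qquad 0\le i<mn, \tag{4.1}
$$
where $U_i$ is a fresh response at $z_i$. We interpolate along these geodesics, with $z(i/n)=z_i$. This is stochastic approximation with a constant step, and we analyze it as a pseudo-trajectory in the manner of Benaïm (1999).

Close to the sink, a polynomial can replace the walk. An earlier switch leaves more responses per unit time for the walk, but requires the polynomial to be accurate on a larger neighborhood. The design therefore fits polynomials on several neighborhoods and tests each one along a pilot curve.

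Choose any integers $G=G_N\to\infty$ with $G\le(\log L)^{1/10}$, and put
$$
K=\lceil\log L\rceil,\qquad H=\lfloor GL\rfloor,\qquad
\epsilon_N=G^3\sqrt{L/N},\qquad q=\lceil G/\epsilon_N^2\rceil.
$$
The candidate neighborhood sizes are $b_0=N^{-1/\log L}$ and $b_g=N^{-g/(2G)}$ for $1\le g<G$.

**Algorithm 1. Sequential sampling and a tube for all times.**

1. *Pilot.* Run a walk $\gamma$ of rate $\lfloor N/L^3\rfloor$ up to time $\lfloor L^2\rfloor$, and call its endpoint $o$. Fix an orthonormal basis $(e_a)$ of $T_o\mathcal M$. Take $\lceil\sqrt N\rceil$ responses at $o$ and at each point $\operatorname{Exp}_o(N^{-1/8}e_a)$. Estimate $A$ by difference quotients of the averages, projected onto $T_o\mathcal M$. Estimate $\Sigma(x_*)$ by the sample covariance at $o$. Substitution in (2.1) gives $\widehat\Lambda$.

2. *Candidates.* For $0\le g<G$, let $Q_g=\operatorname{Exp}_o([-b_g,b_g]^d)$. Average $\lfloor N/\{G^2(K+1)^d\}\rfloor$ responses at each of its $(K+1)^d$ tensor Chebyshev nodes. Interpolate with degree $K$ in each coordinate and project onto the tangent spaces, obtaining a field $P_g$ on $Q_g$. Let $m_g$ be the least positive integer time from which $\gamma$ stays within distance $b_g/2$ of $o$.

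3. *Certification.* For each $g$ with $m_g<H$ and each integer $j\in[m_g,H)$, run trials $l=1,2,\dots$ until one passes. Trial $l$ takes fresh responses $Y_i$ at $X_i=\gamma(j+i/(lq))$, $0\le i<lq$, and passes if
$$
\max_{u\le lq}\Big|\frac1{lq}\sum_{i<u}\{Y_i-P_g(X_i)\}\Big|\le2\epsilon_N. \tag{4.2}
$$
Abandon candidate $g$ if a trial would raise its total testing cost above $N/G^2$. Certify it if every $j$ passes.

4. *Reconstruction.* Let $\widehat g$ be the least certified index. Put $m=m_{\widehat g}$ and $n=\lfloor(1-3/G)N/m\rfloor$. On $[0,m]$, let $\widehat x$ be a new walk of rate $n$. For $t\ge m$, continue it along the flow of $P_{\widehat g}$.

5. *Tube.* Report $\widehat x$ and
$$
\widehat R=(1+2/G)\sqrt{2\widehat\Lambda\log L/n}+G\epsilon_N. \tag{4.3}
$$

If a step is undefined or the continuation leaves $Q_{\widehat g}$, report the constant curve with the diameter of $\mathcal M$ as radius. For large $N$, Steps 1–3 cost at most $3N/G$ responses, so the total never exceeds $N$. No smoothness index, norm bound or contraction rate is used.

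### 4.2 Convergence rate and exact constant

The next theorem identifies (2.2) as the local minimax radius.

**Theorem 4.1.** *Let $\nu>1$ and $0<\delta<1$.*

*(a) For every $\nu$-family $\mathcal V$, Algorithm 1 satisfies*
$$
\inf_{V\in\mathcal V}\mathbb P_V\{d_\infty(\widehat x,x_V)\le(1+\delta)r_N(V,\nu)\}\to1.
$$

*(b) Under Assumption 2.2, for every $\eta>0$ and every sequence of sequential designs and estimators $\widetilde x$ using at most $N$ responses,*
$$
\inf_{V\in\mathcal B_\nu(V_0,\eta)}\mathbb P_V\{d_\infty(\widetilde x,x_V)\le(1-\delta)r_N(V,\nu)\}\to0.
$$

Smoothness affects only the constant, and the Hölder norm of the field does not appear at all. By part (b), accepting a fixed coverage level $1-\alpha$ would not reduce the minimax radius to first order. We therefore work with coverage tending to one.

### 4.3 Simultaneous confidence tubes

**Theorem 4.2.** *The tube of Algorithm 1 has the following properties.*

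*(a) It is honest on every $\nu$-family, for every $\nu>1$.*

*(b) On every $\nu$-family, $\widehat R\le(1+o_{\mathbb P}(1))\,r_N(V,\nu)$ uniformly.*

*(c) If the embedded manifold and $V\in\mathcal S$ are real analytic, then $\mathbb P_V\{\widehat R\le2G^4\sqrt{\log N/N}\}\to1$.*

Thus the tube stays valid for fields barely smoother than $C^1$, while attaining the optimal constant of every smoother class. Part (c) applies to analytic fields on spheres, flat tori and $\mathrm{SO}(3)$. The factor $G$ may diverge as slowly as desired, and the next result shows that some diverging factor is necessary.

**Theorem 4.3.** *Under Assumption 2.2, suppose that a tube based on any sequential design is honest on $\mathcal B_\nu(V_0,\eta)$ for some $\eta>0$. Then $\widehat R/\sqrt{\log N/N}\to\infty$ in probability under $V_0$.*

### 4.4 A pilot and one batch

The design of Chang, Hu and Mostajeran (2026) has two stages. That format can attain the exact constant, but it cannot give adaptive tubes.

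**Theorem 4.4.**

*(a) For each $\nu>1+d/2$, there is a two-stage design, depending on $\nu$, whose tube is honest and satisfies $\widehat R\le(1+o_{\mathbb P}(1))r_N(V,\nu)$ uniformly on every $\nu$-family.*

*(b) Let $\nu>1$ and let Assumption 2.2 hold. Every two-stage tube that is honest on $\mathcal B_\nu(V_0,\eta)$ for some $\eta>0$ satisfies*
$$
\mathbb P_{V_0}\{\widehat R\ge(\tfrac12-\delta)\,r_N(V_0,\nu)\}\to1\qquad\text{for every }\delta>0.
$$

Part (b) applies however smooth $V_0$ is. By Theorem 4.2(b), at a $C^\infty$ field satisfying Assumption 2.2, every such two-stage tube is wider than the sequential tube by an unbounded factor.

## 5. Discussion

On an infinite horizon, sampling design affects both accuracy and the possibility of adaptive inference. Passive sampling is limited by the location of the sink. Active sampling is limited by the many scales that the curve crosses on its way there. Sequential sampling can also verify, at negligible cost, which of those scales need no further measurement.

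The results are first-order statements in which $\log\log N$ tends to infinity. Algorithm 1 establishes attainability, and we make no claim about its performance at moderate budgets. Its coverage tends to one, so calibration to an exact level would require a second-order analysis. We also do not claim that the threshold $1+d/2$ or the factor $1/2$ in Theorem 4.4 is sharp. Finally, Proposition 3.1 concerns parameterized curves. A loss that ignores timing would also admit curves attracted to stable cycles.

## Appendix A. Stability and passive sampling

Constants $c,C>0$ may depend on the manifold, the noise bounds, the passive density and the family. "With high probability" means with probability tending to one uniformly over the family. We use $|y-y'|\le\rho(y,y')\le|y-y'|(1+C|y-y'|)$ without comment.

### A.1 Stability

Let $\phi_t$ be the flow of $V$. For a continuous curve $y$ in $\mathcal M$ and an integer $j$, define the defect
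$$
D_j(y)=\sup_{j\le t\le j+1}\Big|y(t)-y(j)-\int_j^tV(y(s))\,ds\Big|,
$$
with $t$ restricted to the domain of $y$.

**Lemma A.1.** *The set $\mathcal S$ is open in $C^1$, and $\lambda,\Lambda$ are positive and continuous on it. The following hold uniformly over a $\nu$-family.*

*(a) If $y,y'$ are within $c$ of the same point $x(s)$, then $|\phi_t y-\phi_t y'|\le Ce^{-ct}|y-y'|$ for $t\ge0$. For each $\delta>0$, $|x(t)-x_*|\le C_\delta e^{-(\lambda-\delta)t}$.*

*(b) Let $y$ be defined on an interval starting at an integer $j_0\ge0$. If $|y(j_0)-x(j_0)|$ and all $D_j(y)$ are at most $c$, then*
$$
|y(t)-x(t)|\le C|y(j_0)-x(j_0)|+C\sum_{j_0\le j\le t}e^{-c(t-j)}D_j(y). \tag{A.1}
$$

*Proof.* Fix a field in $\mathcal S$ and a small $\delta>0$, and use normal coordinates at its sink. There is an inner product with $\langle Au,u\rangle_A\le-(\lambda-\delta/2)|u|_A^2$. On a small ball for this norm, the Jacobian of every sufficiently $C^1$-close field satisfies the same inequality with $\lambda-\delta$.

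After shrinking the neighborhood of fields, this ball and the concentric ball of half its radius are forward invariant. The flow contracts on them at rate $\lambda-\delta$, toward a unique zero that depends continuously on the field. All curves $x_V$ from a small enough neighborhood enter the smaller ball by a common time. Gronwall's inequality covers the preceding period. This proves openness, continuity and (a) locally. The $C^1$ closure of a $\nu$-family is compact by the Arzelà–Ascoli theorem, so a finite cover gives uniformity.

For (b), choose an integer $J$ such that $Ce^{-cJ}\le1/2$ in (a). For integer $s$ and $0\le u\le J$, Gronwall's inequality gives
$$
|y(s+u)-\phi_u y(s)|\le C\sum_{s\le j<s+u}D_j(y).
$$
Write $e=|y-x|$. As long as (a) applies at time $s$,
$$
e(s+J)\le\tfrac12e(s)+C\sum_{s\le j<s+J}D_j(y).
$$
The corresponding bound at intermediate times has $C$ in place of $1/2$. If the initial error and the defects are small enough, induction shows that (a) applies at every step. Iteration gives (A.1). ∎

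### A.2 Proof of Proposition 3.1

It suffices to find $V_k\to V_0$ in $C^\nu$ with $d_\infty(x_{V_k},x_{V_0})\ge2c$. Under any design, the Kullback–Leibler divergence between the two laws is at most $CN\|V_k-V_0\|_\infty^2\to0$. The two events of error less than $c$ are disjoint, which then gives the claim.

Suppose first that $x(t_k)\to y$ for some $t_k\to\infty$, with $V_0(y)\ne0$. Choose $s>0$ with $\phi_sy\ne y$ and put $V_k=(1+s/t_k)V_0$. Then $x_{V_k}(t_k)=x(t_k+s)\to\phi_sy$, which gives the separation.

Otherwise the limit set of $x$ is connected and consists of isolated zeros. Hence $x(t)$ converges to a hyperbolic zero $x_*$ that is not a sink. Choose $c<\rho(x_0,x_*)/4$ small. By the stable manifold theorem, the points whose forward orbits stay in $B(x_*,3c)$ lie in a submanifold $W$ of positive codimension. Fix $t_1$ such that $x(t)\in B(x_*,c)$ for $t\ge t_1$.

The curve is injective and its limit differs from $x_0$. It therefore meets a small ball about $x_0$ only at small times. Take a smooth bump $\chi\ge0$ supported in that ball, with $\chi(x_0)=1$, and put $V_\theta=V_0+\chi\theta$ in a chart. If $\Phi$ denotes the linearized flow, the derivative of $\theta\mapsto x_{V_\theta}(t_1)$ at zero is
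$$
\Phi(t_1,0)\int_0^{t_1}\Phi(0,s)\chi(x(s))\,ds.
$$
It is invertible, since $\Phi(0,s)$ is close to the identity wherever the integrand is nonzero. Thus $x_{V_\theta}(t_1)\notin W$ for some arbitrarily small $\theta$. Since $V_\theta=V_0$ on $B(x_*,3c)$, these curves leave that ball after time $t_1$. ∎

### A.3 Proof of Theorem 3.2

Note that $(nh^d)^{-1/2}=h^\nu$. By Bernstein's inequality and a union bound, with high probability every fitting ball contains between $cnh^d$ and $Cnh^d$ points. Likewise, its normalized Gram matrix, in coordinates scaled by $h$, is bounded below. Condition on such locations. Taylor's theorem gives
$$
(\widehat V-V)(y)=\Pi_y\{\beta(y)+\xi(y)\},\qquad \xi(y)=\sum_iw_i(y)\varepsilon_i,
$$
where $\|\beta\|_\infty+h\operatorname{Lip}(\beta)\le Ch^\nu$. The weights satisfy $|w_i|\le Ch^{2\nu}$ and $\sum_i|w_i|\le C$, and $w_i$ vanishes outside $B(X_i,4h)$.

On a ball of radius $O(h)$, the function $\xi$ is determined by boundedly many sub-Gaussian coefficients of scale $h^\nu$. Its supremum there is $O_{\mathbb P}(h^\nu)$. A union bound over all coefficients gives, with high probability,
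$$
\|\widehat V-V\|_\infty+h\operatorname{Lip}(\widehat V-V)\le Ch^\nu\sqrt{\log n}. \tag{A.2}
$$

Put $v_j=|\dot x(j)|$. Lemma A.1(a) implies $|\dot x(t)|\le Ce^{-c(t-j)}v_j$ for $t\ge j$. If $v_j<h$, the curve therefore stays in $B(x_*,Ch)$ after time $j$. On that ball, $\sup|\xi|=O_{\mathbb P}(h^\nu)$.

Suppose instead that $v_j\ge h$. Since $|\ddot x|\le C|\dot x|$, the speed on $[j,j+1]$ is comparable to $v_j$ and the direction turns at a bounded rate. During this interval, the curve spends time at most $Ch/v_j$ in any ball of radius $4h$. For $j\le s<t\le j+1$, it follows that
$$
\sum_i\Big(\int_s^t|w_i(x(u))|\,du\Big)^2\le Ch^{2\nu}\frac h{v_j}(t-s).
$$
Dudley's bound for sub-Gaussian increments now gives
$$
\mathbb E\sup_{j\le t\le j+1}\Big|\int_j^t\Pi_{x(u)}\xi(x(u))\,du\Big|\le Ch^\nu(h/v_j)^{1/2}.
$$
If $j^*$ is the last index with $v_{j^*}\ge h$, then $h/v_j\le Ce^{-c(j^*-j)}$ for $j\le j^*$. These expectations therefore sum to $O(h^\nu)$.

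Combining the two cases, we obtain
$$
\sup_jD_j(\widehat x)\le O_{\mathbb P}(h^\nu)+\operatorname{Lip}(\widehat V-V)\,d_\infty(\widehat x,x).
$$
By (A.2), the defects and the Lipschitz constant tend to zero. Apply (A.1) and absorb the last term to get the upper bound.

For the lower bound, add to $V_0$ a bump of width $h$ and height $ch^\nu$ centered at $x_*$. For small $c$ and large $n$, the resulting field $V_1$ lies in $\mathcal B_\nu(V_0,\eta)\cap\mathcal S$. Since $V_1$ is Lipschitz and $|V_1(x_*)|=ch^\nu$, the limit of its curve is at least $c'h^\nu$ from $x_*$. The divergence between the two laws is at most $Cnh^{2\nu+d}=C$. Le Cam's two-point bound completes the proof. ∎

## Appendix B. Active upper bounds

### B.1 Error of a walk

The next lemma allows slightly biased increments, for use in Theorem 4.4(a).

**Lemma B.1.** *Let $m\le L^2$ and $N/L^4\le n\le N$. Suppose that the tangent increments in (4.1) are $U_i=V(z_i)+\beta_i+\zeta_i$, where $\zeta_i$ is centered and $\sigma$-sub-Gaussian given the past. Writing $d_i=|z_i-x(i/n)|$, assume*
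$$
|\beta_i|\le N^{-1/2}+d_i/L,\qquad
\|\operatorname{Cov}(\zeta_i\mid\text{past})-\Sigma(x(i/n))\|\le1/L+Cd_i.
$$
*Then, with high probability,*
$$
\sup_{t\le m}\rho(z(t),x(t))\le C\sqrt{\log L/n},\qquad \rho(z(m),x(m))\le G/\sqrt n. \tag{B.1}
$$
*If also $m\le GL$, then with high probability*
$$
\sup_{t\le m}\rho(z(t),x(t))\le(1+1/G)\sqrt{2\Lambda\log L/n}. \tag{B.2}
$$

*Proof.* Put $\zeta(t)=\zeta_{\lfloor nt\rfloor}$ and $\beta(t)=\beta_{\lfloor nt\rfloor}$. The exponential martingale inequality, applied in each coordinate, gives
$$
\mathbb P\Big\{\sup_{s\le t\le s+\tau}\Big|\int_s^t\zeta\Big|>u\sqrt{\tau/n}\Big\}\le Ce^{-cu^2}. \tag{B.3}
$$
With high probability all $|U_i|\le2L$. The ambient acceleration of a geodesic is at most a constant times its squared speed, so
$$
\dot z=V(z)+\beta+\zeta+O(L^2/n). \tag{B.4}
$$
Let $S_j=\sup_{j\le t\le j+1}|\int_j^t\zeta|$. By (B.3), $\mathbb ES_j\le C/\sqrt n$, and $\max_jS_j\le C\sqrt{\log L/n}$ with high probability. Also,
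$$
D_j(z)\le S_j+C/\sqrt n+L^{-1}\sup|z-x|.
$$
Applying (A.1) and absorbing the last term proves the first bound in (B.1). Consequently $|\beta_i|\le C/\sqrt n$ and $D_j(z)\le S_j+C/\sqrt n$. The geometric weights in (A.1) then show that the error at any specified time is $O_{\mathbb P}(n^{-1/2})$. This proves the second bound.

For (B.2), put $t_1=\lceil(\log L)^2\rceil$. The same argument bounds the error up to time $t_1$ by $O_{\mathbb P}(\sqrt{\log t_1/n})$, which is negligible. After $t_1$, both curves are closer to $x_*$ than any power of $1/L$. Put $e=\Pi_{x_*}(z-x)$. Near $x_*$ the manifold is a graph over its tangent space and $\nabla V$ is Hölder. Hence
$$
\rho(z,x)=(1+O(1/L))|e|,\qquad \Pi_{x_*}\{V(z)-V(x)\}=Ae+O(|e|/L).
$$
Variation of constants in (B.4) gives, uniformly for $t_1\le t\le m$,
$$
e(t)=\Xi(t)+O_{\mathbb P}(n^{-1/2}),\qquad
\Xi(t)=\int_{t_1}^te^{(t-s)A}\Pi_{x_*}\zeta(s)\,ds. \tag{B.5}
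$$

In $\Xi$, replace $\zeta_i$ by zero whenever $d_i>1/L$. This modification is predictable, and with high probability it changes nothing. For a unit vector $w$, we can write $\langle w,\Xi(t)\rangle=\sum_i\langle c_i,\zeta_i\rangle$, with deterministic coefficients satisfying $|c_i|\le Ce^{-c(t-i/n)}/n$. Jensen's inequality on each step gives $\sum_ic_i^*\Sigma(x_*)c_i\le\Lambda/n$.

For a centered sub-Gaussian vector and $|a|\le1$, Taylor expansion gives $\log\mathbb Ee^{\langle a,\zeta\rangle}\le\frac12a^*\operatorname{Cov}(\zeta)a+C|a|^3$. Successive conditioning therefore yields, for $0\le s\le cn$,
$$
\log\mathbb Ee^{s\langle w,\Xi(t)\rangle}\le\frac{s^2(\Lambda+C/L)}{2n}+\frac{Cs^3}{n^2}.
$$
Take $u=(1+1/(2G))\sqrt{2\log L}$ and $s=u\sqrt{n/\Lambda}$. Then
$$
\mathbb P\{\langle w,\Xi(t)\rangle>u\sqrt{\Lambda/n}\}\le Ce^{-u^2/2}\le CL^{-1-1/G}.
$$
Apply this on a time grid of mesh $G^{-4}$ and a $G^{-2}$-net of unit vectors. The total failure probability is at most $CG^{2d+5}L^{-1/G}\to0$.

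Between grid times, use $\dot\Xi=A\Xi+\Pi_{x_*}\zeta$. By (B.1), (B.3) and (B.5), all oscillations are at most $CG^{-2}\sqrt{\log L/n}$ with high probability. The remainder in (B.5) is of smaller order. The error after time $t_1$ is thus at most $\{1+1/(2G)+O(G^{-2})\}\sqrt{2\Lambda\log L/n}$, which proves (B.2). ∎

### B.2 Proof of Theorem 4.2 and Theorem 4.1(a)

Fix a $\nu$-family. At each step we condition on the preceding data and on the high probability events already obtained.

*The pilot.* Lemmas A.1 and B.1 give
$$
\sup_{t\le\lfloor L^2\rfloor}\rho(\gamma(t),x(t))+\rho(o,x_*)\le L^2N^{-1/2}. \tag{B.6}
$$
The difference quotients have stochastic error $O_{\mathbb P}(N^{-1/8})$ and bias $O(N^{-\min(\nu-1,1)/8})$. The sample covariance has error $O_{\mathbb P}(N^{-1/4})$. The quantity $\Lambda$ is locally Lipschitz in $(A,\Sigma)$ when $A$ is stable. Hence $|\widehat\Lambda-\Lambda|\le1/L$ with high probability.

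Uniformly in $g$, both $b_g$ and $N^{-1/2}/b_g$ are smaller than any power of $1/L$. By (B.6) and Lemma A.1(a), for each fixed small $\delta>0$,
$$
m_g\le\frac{\log(1/b_g)}{\lambda-\delta}+C_\delta<H,\qquad
\rho(x(t),o)\le\tfrac34b_g\quad(t\ge m_g). \tag{B.7}
$$

*The candidates.* We use two classical facts (Rivlin, 1990). Tensor Chebyshev interpolation has sup-norm operator norm at most $(C\log K)^d$. A polynomial of degree $K$ on $[-b,b]$ satisfies $\|p'\|_\infty\le K^2b^{-1}\|p\|_\infty$.

With high probability, the errors of all node averages are at most $K^CN^{-1/2}$. Let $T$ be the Taylor polynomial of $V\circ\operatorname{Exp}_o$ of degree $\lceil\nu\rceil-1$. On the cube of half-side $b_g$, its remainder is $O(b_g^\nu)$ and the derivative of the remainder is $O(b_g^{\nu-1})$. Interpolation reproduces $T$ for large $N$. Applying the two facts to the interpolant minus $T$ gives, on $Q_g$,
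$$
\|P_g-V\|_\infty\le K^C(b_g^\nu+N^{-1/2}),\qquad
\operatorname{Lip}(P_g-V)\le K^C\Big(b_g^{\nu-1}+\frac{N^{-1/2}}{b_g}\Big)\le L^{-5}. \tag{B.8}
$$

*Certification.* For $j\ge m_g$, define
$$
\Delta_{gj}=\sup_{j\le t\le j+1}\Big|\int_j^t(V-P_g)(x(s))\,ds\Big|.
$$
By (B.6)–(B.8), the noiseless version of the statistic in (4.2) differs from $\Delta_{gj}$ by at most $CL^{-3}N^{-1/2}+C/q=o(\epsilon_N)$. The noise contributes more than $\epsilon_N/2$ with conditional probability at most $Ce^{-clq\epsilon_N^2}\le Ce^{-clG}$. This bounds the probability that trial $l$ passes when $\Delta_{gj}>3\epsilon_N$. It also bounds the probability that it fails when $\Delta_{gj}\le\epsilon_N$.

Suppose that a candidate has $\Delta_{gj}>3\epsilon_N$ for some $j<H$. Fix the first such $j$, which is determined before testing begins. The probability that this interval ever passes is at most $\sum_lCe^{-clG}\le Ce^{-cG}$. By a union bound over the $G$ candidates, with high probability no such candidate is certified. For $t\ge H-1$, we have $|x(t)-x_*|\le1/N$, so $\Delta_{gj}\le\Delta_{g,H-1}+1/N$ for $j\ge H$. Hence
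$$
\sup_{j\ge m_g}\Delta_{gj}\le4\epsilon_N\quad\text{for every certified }g. \tag{B.9}
$$

Conversely, suppose that $\|P_g-V\|_\infty\le\epsilon_N$. The expected number of responses requested for one interval is at most
$$
q\Big(1+\sum_{l\ge2}Cl\,e^{-c(l-1)G}\Big)\le2q.
$$
The expected total is at most $2qH\le4N/G^4$. By Markov's inequality, this candidate is certified with probability at least $1-4/G^2$.

*The radius.* Take $g=\lceil G/\nu\rceil$, which is less than $G$ for large $N$. Then $b_g^\nu\le N^{-1/2}$, so (B.8) gives $\|P_g-V\|_\infty\le\epsilon_N$. This candidate is certified with high probability. The times $m_g$ are nondecreasing in $g$, so (B.7) gives
$$
m\le(1+o(1))\frac L{2\nu\lambda}.
$$
Substitute this in (4.3). Since $G\epsilon_N=G^4\sqrt{L/N}=o(r_N)$, part (b) follows.

In the analytic case, use the Taylor polynomial of degree $K$. By Cauchy's estimates, uniform in $o$, its remainder on $Q_0$ is at most $(Cb_0)^{K+1}\le C^{K+1}/N=o(N^{-1/2})$. Candidate $0$ is therefore certified with high probability. Then $m\le CL/\log L$, and the first term of (4.3) is $O(\sqrt{L/N})$. This proves (c).

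*Coverage.* On $[0,m]$, coverage follows from (B.2) and the bound on $\widehat\Lambda$. Consider the continuation up to its first exit from $Q_{\widehat g}$. By (B.8) and (B.9), its defects are at most $4\epsilon_N+L^{-5}\sup|\widehat x-x|$, with the supremum taken over this period. Equations (A.1) and (B.1) bound its error by
$$
C(G/\sqrt n+\epsilon_N).
$$
This is $o(b_{\widehat g})$, so (B.7) shows that no exit occurs. It is also less than $\widehat R$ for large $N$, because $G\to\infty$ and $G=o(\sqrt{\log L})$. This proves (a). Parts (a) and (b) imply Theorem 4.1(a). ∎

### B.3 Proof of Theorem 4.4(a)

Take $n_0=\lfloor N/L\rfloor$ passive observations. Let $\widetilde V$ and $\gamma$ be the field and curve of Section 3.2, with $h=n_0^{-1/(2\nu+d)}$. By Theorem 3.2 and (A.2), with high probability
$$
d_\infty(\gamma,x)\le Lh^\nu,\qquad \operatorname{Lip}(\widetilde V-V)\le Lh^{\nu-1}.
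$$
Put $o=\gamma(\lfloor L^2\rfloor)$ and use the single size $b=N^{-1/(2\nu)}$. The condition $\nu>1+d/2$ gives
$$
Lh^\nu=o(b),\qquad L^2h^{2\nu-1}=o(N^{-1/2}).
$$
Define $m$ and $n$ as in Algorithm 1, using $\gamma$ on $[0,\lfloor L^2\rfloor]$. The second batch consists of the locations needed for $\widehat\Lambda$, the Chebyshev nodes, and the points $\gamma_i=\gamma(i/n)$ for $i<mn$. All of them are determined by the pilot.

Run (4.1) with the increments
$$
U_i=\widetilde V(z_i)+\Pi_{z_i}\{Y_i-\widetilde V(\gamma_i)\},
$$
where $Y_i$ is the response at $\gamma_i$. Then $\zeta_i=\Pi_{z_i}\varepsilon_i$ and
$$
\beta_i=\Pi_{z_i}\{(V-\widetilde V)(\gamma_i)-(V-\widetilde V)(z_i)\},\qquad
|\beta_i|\le Lh^{\nu-1}(Lh^\nu+d_i).
$$
The conditional covariance differs from $\Sigma(x(i/n))$ by at most $C(Lh^\nu+d_i)$. Lemma B.1 therefore applies.

The bound on $\widehat\Lambda$ and equations (B.7)–(B.8) hold as before. Since $b^\nu=N^{-1/2}$, equation (B.8) implies (B.9) without any testing. The radius and coverage arguments of Appendix B.2 complete the proof. ∎

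## Appendix C. Active lower bounds

### C.1 Perturbations on shells

Let Assumption 2.2 hold, write $r_N=r_N(V_0,\nu)$, and fix $0<\delta<1/10$. We use normal coordinates at $x_*$ for points and responses. On balls shrinking to $x_*$, the ratio of coordinate distance to geodesic distance tends to one.

Put $\Sigma_*=\Sigma(x_*)$ and let $w$ be a unit leading eigenvector of $\Gamma$. For a small $\tau>0$ and a large integer $I$, set
$$
a_i=(1-\delta/2)\,\tau^2\,w^*e^{i\tau A}\Sigma_*e^{i\tau A^*}w,\qquad \bar a=\sum_{i=0}^{I-1}a_i.
$$
By a Riemann sum approximation, we can fix $\tau$ and then $I$ so that $\bar a\ge(1-\delta)\tau\Lambda$. Constants below may depend on these choices. Define
$$
M=\Big\lfloor\frac{(1-\delta)L}{2\nu\lambda\tau}\Big\rfloor,\qquad t_j=\sqrt L+j\tau\quad(0\le j\le M).
$$

In the norm from Lemma A.1, the derivative of $-\log|x(t)|_A$ lies in $[c,C]$ for large $t$. The shells
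$$
\{u:|x(t_j)|_A<|u|_A\le|x(t_{j-1})|_A\},\qquad 1\le j\le M,
$$
are therefore disjoint. Choose $0\le\psi_j\le1$ supported in shell $j$ and equal to one on $x([t_{j-1}+\tau^2,t_j-\tau^2])$. We can take $\psi_j$ to be a smooth function of $\log|u|_A$, with derivatives bounded uniformly in $j$. Scaling then gives $\|\psi_j\|_{C^\nu}\le C|x(t_j)|^{-\nu}$.

For $\theta\in(\mathbb R^d)^M$, put
$$
V_\theta=V_0+\sum_j\psi_j\theta_j,\qquad |\theta|_\infty=\max_j|\theta_j|,
$$
and write $x_\theta$ for the curve of $V_\theta$. Define
$$
f_{kj}=\int_{t_{j-1}}^{t_j}\psi_j(x(s))e^{(t_k-s)A^*}w\,ds,\qquad
\xi_k(\theta)=\sum_{j\le k}\langle f_{kj},\theta_j\rangle.
$$
Here $f_{kj}=\tau(\mathrm{Id}+O(\tau))e^{(k-j)\tau A^*}w$, with an implied constant depending only on $A$. We take $\tau$ small enough that also
$$
f_{kj}^*\Sigma_*f_{kj}\ge a_{k-j},\qquad \langle f_{jj},w\rangle\ge\tau/2. \tag{C.1}
$$
For large $N$, we have $\Sigma(u)^{-1}\preceq(1+\delta)\Sigma_*^{-1}$ on all shells.

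**Lemma C.1.** *Uniformly over $|\theta|_\infty\le L/\sqrt N$, we have $\|V_\theta-V_0\|_{C^\nu}\to0$, $r_N(V_\theta,\nu)=r_N$ for large $N$, and*
$$
\max_{k\le M}\big|\langle w,x_\theta(t_k)-x(t_k)\rangle-\xi_k(\theta)\big|=o(|\theta|_\infty).
$$

*Proof.* Assumption 2.2 gives $|x(t_M)|^{-\nu}=N^{(1-\delta)/2+o(1)}$. Hence $\|V_\theta-V_0\|_{C^\nu}\le N^{-\delta/2+o(1)}$. Since $V_\theta=V_0$ near $x_*$, the proof of Lemma A.1 shows that both curves have the same sink and the same Jacobian there.

By (A.1), $e=x_\theta-x$ is $O(|\theta|_\infty)$ uniformly in time, and it vanishes up to time $t_0$. Afterwards both curves lie in a shrinking ball on which the Jacobian of $V_\theta$ is $A+o(1)$. Thus
$$
\dot e=Ae+\sum_j\psi_j(x)\theta_j+o(|\theta|_\infty).
$$
Variation of constants proves the claim, since $\int_0^\infty\|e^{sA}\|\,ds<\infty$. ∎

The next lemma shows that every allocation leaves many separate stretches of the curve with little more than the average information. Put
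$$
v=\frac{(1-7\delta)r_N^2}{2\log M},\qquad r=(1-5\delta)r_N.
$$
Then $r^2/v=2\kappa\log M$, where $\kappa=(1-5\delta)^2/(1-7\delta)<1$.

**Lemma C.2.** *Let $n_j\ge0$ satisfy $\sum_{j\le M}n_j\le(1+\delta)N$, and put $\bar n_k=\bar a^{-1}\sum_{i<I}a_in_{k-i}$ for $I\le k\le M$. For large $N$, there is a set $\mathcal K$ of at least $\delta M/I$ indices, spaced at least $I$ apart, such that*
$$
(1+\delta)\bar n_k/\bar a\le1/v\qquad(k\in\mathcal K).
$$

*Proof.* Since $\sum_k\bar n_k\le(1+\delta)N$, at most $M(1+\delta)/(1+3\delta)$ indices have $\bar n_k>(1+3\delta)N/M$. For large $N$, at least $\delta M$ indices remain, and one residue class modulo $I$ contains at least $\delta M/I$ of them. Because $\log M\sim\log L$,
$$
\frac{\bar aM}{(1+\delta)(1+3\delta)N}\ge
\frac{(1-\delta)^2+o(1)}{(1+\delta)(1+3\delta)}\cdot\frac{r_N^2}{2\log M}\ge v.
$$
This gives the required inequality for those indices. ∎

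### C.2 Proof of Theorem 4.1(b)

Put $n_\circ=\delta N/M$. Give the $\theta_j$ independent centered Gaussian priors with precision $(1+\delta)n_\circ\Sigma_*^{-1}$. Let $N_j$ be the number of measurements in shell $j$.

Each location is a function of the seed and the earlier responses. The likelihood is therefore a product of Gaussian factors, each involving at most one $\theta_j$. Given all the data, the $\theta_j$ are thus independent Gaussian vectors, with precision at most $(1+\delta)n_j\Sigma_*^{-1}$, where $n_j=N_j+n_\circ$.

Apply Lemma C.2 to these counts. For $k\in\mathcal K$, the posterior variance of $\xi_k$ given $\theta_1,\dots,\theta_{k-I}$ is at least
$$
\sum_{i<I}\frac{a_i}{(1+\delta)n_{k-i}}\ge\frac{\bar a}{(1+\delta)\bar n_k}\ge v,
$$
by (C.1) and the Cauchy–Schwarz inequality. The conditioning variables determine every earlier $\xi_{k'}$ with $k'\in\mathcal K$.

Let $c_k$ be any functions of the data, and let $Z$ be standard normal. Conditioning successively in increasing order of $k$ gives
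$$
\mathbb P\Big\{\max_{k\le M}|\xi_k-c_k|\le r\ \Big|\ \text{data}\Big\}
\le\mathbb P\{|Z|\le r/\sqrt v\}^{\delta M/I}
=\big(1-M^{-\kappa+o(1)}\big)^{\delta M/I}\to0. \tag{C.2}
$$
The bound does not depend on the data or the design.

Take $c_k=\langle w,\widetilde x(t_k)-x(t_k)\rangle$, or zero if $\widetilde x(t_k)$ is outside the chart. With prior probability tending to one, $|\theta|_\infty\le C\sqrt{M\log M/N}\le C'r_N$. For these $\theta$, Lemma C.1 shows that $V_\theta\in\mathcal B_\nu(V_0,\eta)$ and that its benchmark radius is $r_N$. It also shows that $d_\infty(\widetilde x,x_\theta)\le(1-6\delta)r_N$ implies the event in (C.2).

The average probability of this accuracy over such $\theta$ therefore tends to zero, and so does its infimum. Since $\delta$ is arbitrary, the theorem follows. ∎

### C.3 Proof of Theorem 4.3

Fix $B>0$. Some shell $j$ has $\mathbb E_{V_0}N_j\le N/M$. Put $\theta_j=(9B/\tau)\sqrt{L/N}\,w$, and set the other coefficients to zero. By (C.1) and Lemma C.1, $d_\infty(x_\theta,x)>2B\sqrt{L/N}$ for large $N$. The chain rule for divergence gives
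$$
\operatorname{KL}(\mathbb P_{V_0},\mathbb P_{V_\theta})\le C|\theta_j|^2N/M\le C_B.
$$

Let $E$ be the event that the tube covers $x$ and $\widehat R\le B\sqrt{L/N}$. On $E$ it does not cover $x_\theta$, so honesty gives $\mathbb P_{V_\theta}(E)\to0$. By the data processing inequality,
$$
\mathbb P_{V_0}(E)\log\{1/\mathbb P_{V_\theta}(E)\}\le C_B+\log2.
$$
Hence $\mathbb P_{V_0}(E)\to0$. Coverage at $V_0$ now gives $\mathbb P_{V_0}\{\widehat R\le B\sqrt{L/N}\}\to0$. ∎

### C.4 Proof of Theorem 4.4(b)

We use a mixture of localized alternatives, as in the detection bounds of Dümbgen and Spokoiny (2001). For $I\le k\le M$, define $\theta^{(k)}$ by
$$
\theta^{(k)}_{k-i}=\frac{ra_i}{\bar a}\cdot\frac{\Sigma_*f_{k,k-i}}{f_{k,k-i}^*\Sigma_*f_{k,k-i}}\qquad(0\le i<I),
$$
with all other coefficients zero. Then $|\theta^{(k)}|_\infty\le Cr_N$ and $\xi_k(\theta^{(k)})=r$. Write $\mathbb P_k$ for the corresponding law and $\mathbb P_0$ for the law under $V_0$.

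Let $E$ be the event that the tube covers $x$ and $\widehat R\le(\frac12-3\delta)r_N$. By Lemma C.1, such a tube covers none of the alternative curves. Honesty gives $\max_k\mathbb P_k(E)\to0$.

All shells lie within $Ce^{-c\sqrt L}$ of $x_*$. The divergence between the pilot laws under $\mathbb P_0$ and $\mathbb P_k$ is therefore at most $CNe^{-c\sqrt L}r_N^2\to0$. Let $W_k$ be the likelihood ratio of the second batch, given the pilot and the seed. Pinsker's inequality gives, uniformly in $k$,
$$
\mathbb E_0(\mathbf 1_EW_k)=\mathbb P_k(E)+o(1)=o(1). \tag{C.3}
$$

Condition on the pilot and the seed. The second-batch counts $n_j$ are then fixed, and Lemma C.2 supplies a set $\mathcal K$. The alternatives indexed by $\mathcal K$ have disjoint supports. Under $\mathbb P_0$, their likelihood ratios are thus independent and have the form $W_k=\exp(\mu_kZ_k-\mu_k^2/2)$, with $Z_k$ standard normal. By (C.1),
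$$
\mu_k^2\le(1+\delta)\sum_{i<I}n_{k-i}\frac{r^2a_i}{\bar a^2}\le\frac{r^2}v=2\kappa\log M.
$$

The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum U_k|^p\le2\sum\mathbb E|U_k|^p$ for independent centered variables and $1\le p\le2$. Take $1<p<\min(2,1/\kappa)$. Since $\mathbb E_0W_k^p\le M^{\kappa p(p-1)}$ conditionally, we obtain
$$
\mathbb E_0\Big|\frac1{|\mathcal K|}\sum_{k\in\mathcal K}W_k-1\Big|^p\le CM^{(p-1)(\kappa p-1)}\to0.
$$
Averaging (C.3) over all $k$ and retaining the indices in $\mathcal K$ gives
$$
o(1)=\mathbb E_0\Big(\mathbf 1_E\frac1M\sum_{k=I}^MW_k\Big)\ge\frac\delta I\{\mathbb P_0(E)-o(1)\}.
$$
Thus $\mathbb P_0(E)\to0$. Coverage at $V_0$ and the arbitrary choice of $\delta$ finish the proof. ∎
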